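# Asymptotic Normality of Data Augmented Regression Using a Linearization Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Augmented Regression (DAR) approximates a penalty on predictions by adding weighted Monte Carlo points to a learning sample. Hooker and Rosset showed that the resulting parametric estimate is asymptotically normal about the exactly penalized estimate. In this paper we give a simpler proof of their theorem. We minimize the norm of the estimating function plus a penalty on its departure from a linear approximation. One directional derivative shows that the minimizer is the DAR estimate, and the minimum value is then exactly the remainder that has to be bounded. Consistency, rate and linear expansion all follow from this one minimization. The proof needs no consistency lemma, no fixed point or inverse function theorem, and no definiteness of the Hessian.

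## 1. Introduction

Consider a learning sample $\{\mathbf x_i,y_i\}_{i=1}^n$, a model indexed by $\theta\in\mathbb R^d$, and a fitting criterion $l_0(\theta)=\sum_i l(\theta|\mathbf x_i,y_i)$. Hooker and Rosset (2012) regularize the fit by adding $\lambda\ge 0$ times the expected loss at an artificial observation $\tilde z=(\tilde{\mathbf x},\tilde y)$ with distribution $p(y|\mathbf x)\mu(\mathbf x)$. DAR replaces the expectation by an average over independent copies $\tilde z_1,\dots,\tilde z_N$. With the learning sample held fixed, the gradients of the two criteria are

$$L(\theta)=\nabla l_0(\theta)+\lambda E\,\nabla l(\theta|\tilde z),\qquad 
L_N(\theta)=\nabla l_0(\theta)+\frac{\lambda}{N}\sum_{i=1}^N\nabla l(\theta|\tilde z_i).\tag{1}$$

Their main result, Theorem 4.1, is a central limit theorem for the root $\theta_N$ of $L_N$ about the root $\theta_0$ of $L$. The usual proofs of such a result have two parts:

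1. Locate a root near $\theta_0$. Hooker and Rosset do this in a separate lemma, whose proof they refer to Lehmann and Casella (1998). That argument finds a local extremum of the criterion, and so relies on a definite Hessian. The convexity method of Hjort and Pollard (2011) has the same restriction. For a Hessian that is only invertible, the standard tools are Brouwer's theorem (Aitchison and Silvey, 1958; recently Teplitsky and Zimmerman, 2026), the inverse function theorem (Foutz, 1977) and the contraction principle (Yuan and Jennrich, 1998; Jacod and Sørensen, 2018).
2. Expand the equations between $\theta_0$ and this root and control the remainder, following Cramér (1946).

The simplest complete treatment we know is that of Kuchibhotla (2018, Theorems 2.1 and 2.2), who carries out both parts deterministically using the contraction principle.

This paper contributes the following:

- A penalized criterion that does the work of both parts at once (Section 2).
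- A proof of the full theorem from this criterion, with an almost sure expansion as a by-product. The statement is in Section 3.1 and the entire proof is in Appendix A.
- The version in which the learning sample also grows, by the same argument (Section 3.2).

Finding a root by minimizing a residual is an old idea, used for example in the proof of the inverse function theorem in Spivak (1965). The argument closest to ours is Ekeland (2011, Theorem 2). There the residual norm is perturbed by a distance, and a small Newton step shows that the residual vanishes. Our descent step is adapted from his. That unsquared norms can enforce an equation exactly is also familiar from exact penalty methods (Zangwill, 1967). What we have not seen elsewhere is the choice of the *linearization error* as the penalty. This choice removes the second part of the proof.

## 2. The Linearization Penalty

This section explains the construction and compares it with the contraction argument. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and a prime denotes a Jacobian.

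### 2.1. The Criterion

Let $H$ be the limiting Hessian at $\theta_0$, and put

$$s_N=L_N(\theta_0),\qquad A_N(\theta)=s_N+H(\theta-\theta_0),\qquad R_N=L_N-A_N.\tag{2}$$

Since $s_N$ obeys the ordinary central limit theorem, the task is to show that $A_N(\theta_N)$ is small compared with $s_N$. For $0<\varepsilon\le1$, consider

$$Q_N(\theta)=\varepsilon\|L_N(\theta)\|+\|R_N(\theta)\|.$$

At $\theta_0$ the second term vanishes, and at $\theta_N$ the first does:

$$Q_N(\theta_0)=\varepsilon\|s_N\|,\qquad Q_N(\theta_N)=\|A_N(\theta_N)\|.$$

The bound we need is therefore just $Q_N(\theta_N)\le Q_N(\theta_0)$. We obtain it by showing that $\theta_N$ minimizes $Q_N$ for all large $N$.

### 2.2. Comparison with the Contraction Argument

Both proofs start from the same limit theorems for averages, and both read the bound on third derivatives as a Lipschitz condition on $L_N'$. From there, the contraction argument must:

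1. choose a ball on which the Jacobian is uniformly close to a fixed invertible matrix;
2. show that the Newton map is a contraction on this ball;
3. show that it maps the ball into itself;
4. apply Banach's theorem;
5. bound the distance from the root to $\theta_0$ and insert that bound into an expansion of $L_N$.

Our argument takes a minimizer of $Q_N$ and perturbs it in one direction. Its only existence principle is that a continuous function attains its minimum on a compact set. There is no radius to choose, no iteration, no random matrix to invert and no expansion between $\theta_0$ and $\theta_N$. The contraction argument does also deliver local uniqueness of the root, but the theorem assumes uniqueness.

## 3. Asymptotics of the Augmented Estimate

### 3.1. Fixed Learning Sample

**Theorem 3.1.** *Let $L(\theta_0)=0$, and let $\theta_N$ be the unique root of $L_N$. Suppose that $l_0$ and $l(\cdot|z)$ have three continuous derivatives. Suppose that, for all $\theta$, the third partial derivatives of $l_0$ are bounded in absolute value by a constant $M_0$, and those of $l(\cdot|z)$ by $M(z)$, where $EM(\tilde z)<\infty$. Let $\nabla l(\theta_0|\tilde z)$ be square integrable and $\nabla^2l(\theta_0|\tilde z)$ be integrable. Set*

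$$\tilde I_1=\lambda^2E\big[\nabla l(\theta_0|\tilde z)\nabla l(\theta_0|\tilde z)^T\big]-\nabla l_0(\theta_0)\nabla l_0(\theta_0)^T,$$

$$\tilde I_2=\nabla^2l_0(\theta_0)+\lambda E\,\nabla^2l(\theta_0|\tilde z),$$

*and assume that $\tilde I_2$ is invertible. Then, almost surely,*

$$\theta_N-\theta_0=-\tilde I_2^{-1}L_N(\theta_0)+o\big(\|L_N(\theta_0)\|\big),\tag{3}$$

*and*

$$\sqrt N(\theta_N-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ \tilde I_2^{-1}\tilde I_1\tilde I_2^{-1}\big).\tag{4}$$

Appendix A contains the proof.

The limit (4) is the conclusion of Theorem 4.1 of Hooker and Rosset, and their hypotheses imply ours. Invertibility of $\tilde I_2$ is implicit in their covariance formula. Since $l_0$ does not depend on $\tilde z$, their bound on its third derivatives supplies $M_0$. We do not use their assumptions that $\theta_0$ is the only root of $L$, that the second derivatives are square integrable, or that the moment conditions hold away from $\theta_0$.

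**Remark 1:** The hypotheses allow saddle points. Take $\theta=(a,b)^T$ and $l(\theta|\mathbf x,y)=(a^2-b^2)/2-\theta^T\mathbf x$, with $\mu$ uniform on a square. Both equations in (1) are linear with unique roots, and all the original assumptions hold, yet the fitting criterion has no local extremum. An argument that looks for such an extremum misses this case, while ours covers it.

**Remark 2:** The smoothness assumptions are needed only near $\theta_0$, so the parameter space may be any open set. In that case, minimize $Q_N$ over a small closed ball about $\theta_0$. Inequality (7) of the appendix still forces the minimizers to converge to $\theta_0$. They are therefore eventually interior, and the rest of the proof is unchanged.

### 3.2. Growing Learning Sample

Hooker and Rosset also discuss letting the weight $\lambda(n)$ and the size $N(n)$ of the augmenting set grow with $n$. Suppose that the observations $z_i=(\mathbf x_i,y_i)$ are i.i.d., independent of the augmenting set, and satisfy the same integrability conditions as $\tilde z$. Write $\lambda_n=\lambda(n)/n$, and assume

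$$\sqrt n(\lambda_n-\lambda)\to0,\qquad n/N(n)\to\rho<\infty.$$

Let $\hat\theta_n$ be the unique root of

$$G_n(\theta)=\frac1n\sum_{i=1}^n\nabla l(\theta|z_i)+\frac{\lambda_n}{N(n)}\sum_{i=1}^{N(n)}\nabla l(\theta|\tilde z_i).$$

Let $\theta_0$ solve $E\nabla l(\theta|z_1)+\lambda E\nabla l(\theta|\tilde z)=0$, and suppose that $H=E\nabla^2l(\theta_0|z_1)+\lambda E\nabla^2l(\theta_0|\tilde z)$ is invertible.

We may take the augmenting sets to be initial segments of one i.i.d. sequence, since this does not change the law of $\hat\theta_n$. The strong law, applied to each average, then gives property (6) of the appendix for $G_n$. The central limit theorem, applied to the two independent averages, gives

$$\sqrt n\,G_n(\theta_0)\xrightarrow{d}\mathcal N(0,V),\qquad V=\operatorname{var}\nabla l(\theta_0|z_1)+\rho\lambda^2\operatorname{var}\nabla l(\theta_0|\tilde z).$$

The proof uses no other probabilistic facts, so $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,H^{-1}VH^{-1})$. Taking $\rho=1$ gives the matrices in equations (9) and (10) of Hooker and Rosset.

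## 4. Conclusion

Penalizing an estimating function by its own linearization error makes its root the minimizer of a criterion whose minimum value is the remainder in the linear expansion. The central limit theorem for DAR then follows by comparing two values of that criterion. The argument never uses the fact that $L_N$ is a gradient. It applies to any differentiable estimating equations with unique roots that satisfy (5) and (6) below with $H$ invertible.

## Appendix A: Proof of Theorem 3.1

Write $H=\tilde I_2$ and, as in (2),

$$s_N=L_N(\theta_0),\qquad A_N(\theta)=s_N+H(\theta-\theta_0),\qquad R_N=L_N-A_N.$$

**Averages.** The vector $s_N$ is an average of i.i.d. terms with mean $L(\theta_0)=0$. Their covariance is $\tilde I_1$, because $\lambda E\nabla l(\theta_0|\tilde z)=-\nabla l_0(\theta_0)$. Hence

$$\sqrt N\,s_N\xrightarrow{d}\mathcal N(0,\tilde I_1).\tag{5}$$

By the strong law, almost surely $s_N\to0$, $L_N'(\theta_0)\to H$, and $M_0+\lambda N^{-1}\sum_iM(\tilde z_i)$ stays bounded. This last quantity bounds the partial derivatives of the entries of $L_N'$, so the maps $L_N'$ have a common Lipschitz constant. Thus, almost surely,

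$$s_N\to0,\qquad\text{and}\qquad L_N'(t_N)\to H\ \text{ for every sequence }t_N\to\theta_0.\tag{6}$$

Fix an outcome for which (6) holds, and fix $0<\varepsilon\le1$.

**Minimization.** Let $Q_N=\varepsilon\|L_N\|+\|R_N\|$. By the triangle inequality $Q_N\ge\varepsilon\|A_N\|$, which tends to infinity with $\|\theta\|$ since $H$ is invertible. So the continuous function $Q_N$ has a minimizer $t_N$, and

$$\varepsilon\|A_N(t_N)\|\le Q_N(t_N)\le Q_N(\theta_0)=\varepsilon\|s_N\|.\tag{7}$$

It follows that $\|H(t_N-\theta_0)\|\le2\|s_N\|\to0$. By (6), the matrix $D_N=R_N'(t_N)H^{-1}$ tends to zero.

Put $g=L_N(t_N)$. For fixed $N$ and $h\downarrow0$, moving from $t_N$ to $t_N-hH^{-1}g$ changes $A_N$ by $-hg$ and $R_N$ by $-hD_Ng+o(h)$. The value of $L_N$ therefore becomes $(1-h)g-hD_Ng+o(h)$. By minimality and the triangle inequality,

$$0\le Q_N(t_N-hH^{-1}g)-Q_N(t_N)\le h\big(2\|D_N\|-\varepsilon\big)\|g\|+o(h).$$

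For all large $N$ we have $2\|D_N\|<\varepsilon$, which forces $g=0$. Then $t_N=\theta_N$ by uniqueness, and the second inequality in (7) reads

$$\|s_N+H(\theta_N-\theta_0)\|\le\varepsilon\|s_N\|.$$

**The limit.** Since $\varepsilon$ was arbitrary, this proves (3). Multiply (3) by $\sqrt N$. By (5), $\sqrt N\|s_N\|$ is bounded in probability, so the remainder tends to zero in probability, and Slutsky's theorem gives (4). $\square$
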